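# Sharp Noise Thresholds for the General Nonparametric Classification Method in Cognitive Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general nonparametric classification (GNPC) method is widely used for cognitive diagnosis in small samples. It fixes some ideal responses at zero or one, and its known calibration-free error bound does not vanish when guessing and slipping stay positive. This article determines how much noise the method tolerates. Apart from a boundary case, it is consistent for all class proportions if and only if $2K$ explicit inequalities hold, where $K$ is the number of attributes. These involve only the Q-matrix and the guessing and slipping probabilities. A second sharp threshold governs exact recovery in arbitrarily small samples. For exchangeable DINA designs we also identify what the method returns beyond the first threshold. When all item patterns and classes are equally frequent, any fixed positive guessing rate makes the GNPC algorithm misclassify a proportion of subjects that approaches one half as $K$ grows.

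## 1 Introduction

Cognitive diagnosis models (CDMs) explain responses to test items by a vector of binary attributes, such as the skills a student has mastered. Standard examples are the DINA model (Junker and Sijtsma, 2001), the DINO model (Templin and Henson, 2006) and the GDINA model (de la Torre, 2011).

Nonparametric methods avoid choosing among these models by assigning each subject to the nearest ideal response vector. The nonparametric classification (NPC) method of Chiu and Douglas (2013) uses binary ideal responses. The general NPC (GNPC) method of Chiu, Sun and Bian (2018) estimates the ideal response of subjects who have only some of an item's attributes. It keeps the value zero for those who have none and one for those who have all.

Wang and Douglas (2015) proved consistency of NPC. Chiu and Köhn (2019) developed a consistency theory for GNPC that starts from a consistent initial classification. Ma, de la Torre and Xu (2023) pointed out a difficulty caused by the fixed ideal responses and studied a modified method without them. Cui, Liu and Xu (2025) proved that the modified method is consistent without initialization or calibration. For the original method, their bound has an additional term that stays positive at any fixed noise level, and they suggested that it may not be substantially reducible.

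This leaves a basic question: for which tests does the original GNPC method classify correctly? We give four results.

1. If $2K$ explicit margins are positive, the error rate is of order $1/N$ plus a term exponentially small in the test length. The additional term disappears, and no balance, separation or scaling assumption is needed (Theorem 1).
2. If one margin is negative, there are positive class proportions under which almost everyone is misclassified. Under DINA, a negative guessing margin causes inconsistency for all positive class proportions and all initializations (Theorem 2).
3. Exact recovery in all samples, including very small ones, has its own sharp threshold (Theorem 3).
4. In exchangeable DINA designs, the algorithm awards unmastered attributes until every subject has at least an explicit number of them (Theorem 4).

Section 2 describes the method and the earlier results. Section 3 states the theorems, Section 4 applies them to published simulation designs, and Section 5 concludes. The proofs are in the supplementary material.

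## 2 Model Setup and the GNPC Method

There are $N$ subjects, $J$ items and $K$ attributes. We identify vectors in $\{0,1\}^K$ with subsets of $[K]$, so that $\mathbf 0=\emptyset$, $\mathbf 1=[K]$ and $e_k=\{k\}$. Item $j$ requires a known nonempty set $q_j$ of attributes, the $j$th row of the Q-matrix. The true profiles are $\mathbf A^0=(\alpha_i^0)_{i\le N}$, and $\pi_\alpha$ is the proportion of subjects with profile $\alpha$.

The responses $R_{i,j}$ are independent Bernoulli variables with means $\theta_{j,\alpha_i^0}$, where $\theta_{j,\alpha}$ depends on $\alpha$ only through $\alpha\cap q_j$. In any such model, define the guessing and slipping probabilities
$$g_j=\theta_{j,\mathbf 0},\qquad s_j=1-\theta_{j,\mathbf 1}.$$
A subject with some but not all of $q_j$ succeeds with probability $g_j$ under DINA and $1-s_j$ under DINO. In general these probabilities are arbitrary.

**The estimator.** Call item $j$ *anchored* for a profile $\beta$ if $\beta\cap q_j$ equals $\emptyset$ or $q_j$, and set $\eta_{j,\beta}=0$ or $1$ accordingly. Otherwise call it *free*. Let $F(\beta)$ be the set of free items.

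An array $c=(c_{j,\beta})$ with entries in $[0,1]$ is *admissible* if $c_{j,\beta}$ depends on $\beta$ only through $\beta\cap q_j$ and equals $\eta_{j,\beta}$ for $j\notin F(\beta)$. As in Cui et al. (2025), the GNPC estimator $\widehat{\mathbf A}$ is any minimizer over $\mathbf A=(\alpha_i)_{i\le N}$ of
$$\ell(\mathbf A)=\min_{c\text{ admissible}}\ell(\mathbf A,c),\qquad \ell(\mathbf A,c)=\sum_{i=1}^N\sum_{j=1}^J(R_{i,j}-c_{j,\alpha_i})^2 .$$
Let $m(\mathbf A)$ be the number of misclassified subjects, and $h(\mathbf A)\ge m(\mathbf A)$ the number of wrong entries of $\mathbf A$. The pattern-wise agreement rate is $\mathrm{PAR}(\mathbf A)=1-m(\mathbf A)/N$.

**The algorithm.** The *cells* of $\mathbf A$ are the sets $C_{j,z}(\mathbf A)=\{i:\alpha_i\cap q_j=z\}$ for $\emptyset\ne z\subsetneq q_j$. Given $\mathbf A^{(t)}$, the GNPC algorithm sets each free entry of $c^{(t)}$ to the mean response in its cell. An empty cell keeps its previous value, which is arbitrary at $t=0$. Each subject is then assigned to a nearest vector $c^{(t)}_\beta=(c^{(t)}_{j,\beta})_{j\le J}$, with ties broken arbitrarily. Thus
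$$\ell(\mathbf A^{(t+1)})\le\ell(\mathbf A^{(t+1)},c^{(t)})=\min_{\mathbf A}\ell(\mathbf A,c^{(t)})\le\ell(\mathbf A^{(t)}).\tag{1}$$

**Limitations of existing results.** Theorem 3 of Cui et al. (2025) gives, under their regularity and scaling conditions,
$$\frac{m(\widehat{\mathbf A})}N\le o_p\!\left(\frac{(\log J)^{\tilde\epsilon}}{\delta_J\sqrt J}\right)+\frac{4\lambda_{N,J}^2}{\delta_J}.\tag{2}$$
Here each attribute has at least $\delta_JJ$ single-attribute items, and $NJ\lambda^2_{N,J}$ is the sum of $(\theta_{j,\alpha^0_i}-\eta_{j,\alpha^0_i})^2$ over all anchored pairs $(i,j)$. Single-attribute items are anchored for everyone. If all $g_j,s_j\ge g>0$, the last term is therefore at least $4Kg^2$, and (2) does not yield consistency.

On the negative side, Ma et al. (2023, Example 8 and the proposition after it in the arXiv version) stress that the fixed and estimated entries of an ideal response vector must be considered together. We credit them with the observation that the fixed entries can favor a wrong class. Example 1 of Cui et al. (2025) shows that $\mathbf A^0$ need not minimize the expected loss, in a design with no single-attribute items and two occupied classes. Neither result locates the boundary between success and failure for the joint estimator, in which a wrong class may adapt its ideal responses to the subjects it attracts.

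## 3 Main Results

Let $\mathcal P_k=\{j:q_j=e_k\}$ and $\mathcal M_k=\{j:k\in q_j,\ |q_j|\ge2\}$. Define the *guessing and slipping margins*
$$G_k=\sum_{j\in\mathcal P_k}(1-2g_j)-\sum_{j\in\mathcal M_k}g_j^2,\qquad S_k=\sum_{j\in\mathcal P_k}(1-2s_j)-\sum_{j\in\mathcal M_k}s_j^2,$$
and put
$$\gamma=\frac1J\min_{k\le K}\min\{G_k,S_k\}.$$
To see where these come from, let
$$B(\alpha,\beta)=\sum_{j\notin F(\beta)}(\theta_{j,\alpha}-\eta_{j,\beta})^2,\qquad\Gamma(\alpha,\beta)=B(\alpha,\beta)-B(\alpha,\alpha).$$
Then $\Gamma(\alpha,\beta)$ is the expected cost of labeling a subject of class $\alpha$ as $\beta$, when the free entries are fitted perfectly to class $\alpha$. The next proposition reduces all these comparisons to $2K$ of them.

**Proposition 1.** *For all $\alpha,\beta$,*
$$\Gamma(\alpha,\beta)\ge\sum_{k\in\beta\setminus\alpha}G_k+\sum_{k\in\alpha\setminus\beta}S_k .$$
*Moreover, $\Gamma(\mathbf 0,e_k)=G_k$ and $\Gamma(\mathbf 1,\mathbf 1-e_k)=S_k$.*

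Theorems 1 and 3 below hold for every $N$, $J$, $K$ and $\mathbf A^0$. The asymptotic results use the following assumption.

**Assumption 1.** $K$ is fixed, $N,J\to\infty$, and $\min_\alpha\pi_\alpha\ge p$ for a constant $p>0$.

### 3.1 Consistency Below the Threshold

**Theorem 1 (Consistency).** *Suppose $\gamma>0$. Put $L=J^{-1}\sum_j4^{|q_j|}$ and*
$$h_0=\max\left\{\frac{3L}\gamma,\ eKN\exp\left(-\frac{\gamma^2J}{64}\right)\right\}.$$

*(a) With probability at least $1-4e^{-\gamma^2J/64}$, we have $m(\widehat{\mathbf A})\le h(\widehat{\mathbf A})<h_0$.*

*(b) Start the algorithm by giving a subject attribute $k$ if and only if more than half of the subject's responses in $\mathcal P_k$ are positive. With probability at least $1-5e^{-\gamma^2J/64}$, we have $m(\mathbf A^{(t)})\le h_0/\gamma$ for all $t\ge0$.*

For fixed $K$ and $\gamma$ bounded away from zero, the error rate is $O(1/N)+e^{-\Omega(J)}$ with high probability. Classes may be rare or empty, and the item response functions need not be monotone. Part (b) shows that a global minimizer need not be computed.

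### 3.2 Inconsistency Above the Threshold

Put
$$W_k=\sum_{j\in\mathcal M_k}(\theta_{j,e_k}-g_j)^2,\qquad W_k'=\sum_{j\in\mathcal M_k}(1-s_j-\theta_{j,\mathbf 1-e_k})^2 .$$
Under DINA $W_k=0$, and under DINO $W'_k=0$.

**Theorem 2 (Inconsistency).** *Let Assumption 1 hold, and fix $k$ and $\rho>0$.*

*(a) If $G_k\le-\rho J$, then*
$$\mathrm{PAR}(\widehat{\mathbf A})\le(1-\pi_{\mathbf 0})(1+1/\rho)+o_p(1).$$

*(b) If $G_k+W_k\le-\rho J$, then the smallest of the $2^K$ within-class agreement rates of $\widehat{\mathbf A}$ tends to zero in probability. Moreover, with probability tending to one, every run of the algorithm, from any start, has at most one index $t$ with*
$$m(\mathbf A^{(t)})\le p\rho^2N/64 .$$

*The same statements hold with $(S_k,W'_k,\pi_{\mathbf 1})$ in place of $(G_k,W_k,\pi_{\mathbf 0})$.*

In part (a), the agreement rate is arbitrarily small when $\pi_{\mathbf 0}$ is close to one. In part (b), the estimator loses an entire class, and an algorithm started at the truth leaves it and never returns. A consistent initialization is therefore not sufficient for consistency.

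If $\gamma$ has a negative limit, one of the $2K$ margins is at most $-\rho J$ along a subsequence, for some $\rho>0$. Theorems 1(a) and 2(a) thus give the criterion.

**Corollary 1.** *Fix $K$ and a sequence of tests with $\gamma\to\gamma_\infty\neq0$. Then $\mathrm{PAR}(\widehat{\mathbf A})\to1$ in probability for every sequence of samples satisfying Assumption 1 if and only if $\gamma_\infty>0$.*

The criterion is exact for each CDM, yet it does not involve the response probabilities under partial mastery. It also shows that adding informative multi-attribute items can turn a consistent test into an inconsistent one.

### 3.3 A Second Threshold for Small Samples

GNPC was designed for classrooms, where the term $3L/\gamma$ in Theorem 1 may exceed $N$. This term reflects overfitting: a subject who is alone in a cell fits that cell perfectly. The expected gain is measured by
$$V(\alpha,\beta)=\sum_{j\in F(\beta):\ \alpha\cap q_j\ne\beta\cap q_j}\theta_{j,\alpha}(1-\theta_{j,\alpha}).$$
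Put
$$\gamma'=\frac1J\min_{\alpha\ne\beta}\{\Gamma(\alpha,\beta)-V(\alpha,\beta)\},\qquad\psi(\mu)=2^{K+1}N^2\exp(-4^{-K-4}\mu^2J).$$

**Theorem 3 (Exact recovery).** *Let $n_{\min}\ge0$ be the smallest of the $2^K$ true class sizes.*

*(a) If $\mu=\max\{\gamma',\ \gamma-1/(2n_{\min}+2)\}$ is positive, then $\mathbb P(\widehat{\mathbf A}\ne\mathbf A^0)\le\psi(\mu)$.*

*(b) If $\gamma'<0$, then for every $N\ge2$ there is a sample $\mathbf A^0$ with $\mathbb P(\widehat{\mathbf A}=\mathbf A^0)\le\psi(|\gamma'|)$.*

For fixed $K$ and $N\ge2$, the sign of a nonzero limit of $\gamma'$ thus decides whether a long test recovers every sample. Between the two thresholds, about $1/(2\gamma)$ subjects per class restore exact recovery.

**Example 1.** Take the DINA model with $g_j=s_j=g\in(0,1/2)$. Fix $K$ and the proportions of the item patterns, with every $\mathcal P_k$ nonempty. Let $J\to\infty$ with $N\ge2$ and $\log N=o(J)$. With $\omega=\max_k|\mathcal M_k|/|\mathcal P_k|$, there are three regimes.

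| Condition | Behavior of $\widehat{\mathbf A}$, with probability tending to one |
|---|---|
| $\omega<\dfrac{1-2g}{g}$ | No errors, whatever the sample |
| $\dfrac{1-2g}{g}<\omega<\dfrac{1-2g}{g^2}$ | Boundedly many errors; at least one for some samples; none if every class is occupied |
| $\omega>\dfrac{1-2g}{g^2}$ | An entire class is lost, under Assumption 1 |

At $g=0.2$ the two thresholds are $3$ and $15$. If all $2^K-1$ patterns are equally frequent, then $\omega=2^{K-1}-1$ and the critical noise level for consistency is
$$g=\frac1{1+2^{(K-1)/2}}.$$
The details are in Section D.

### 3.4 What the Method Returns Above the Threshold

**Assumption 2.** The model is DINA. The triples $(q_j,g_j,s_j)$ are independent copies of $(q,g,s)$, with $q$ independent of $(g,s)$. The law of $q$ is invariant under permutations of the attributes, and $\mathbb P(|q|=1)>0$. Finally, $g,s<1/2$ and $\mathbb E[(1-g)(1-g-2s)]>0$.

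The last inequality holds, for example, whenever $g,s<1/3$. For $0\le b\le K$ put
$$\varphi(b)=\mathbb P(q\subseteq[b]),\qquad f(b)=\mathbb E[(1-g)^2]\,\varphi(b)+\mathbb E[g^2]\,\varphi(K-b).$$

**Theorem 4 (Limiting classification).** *Let Assumptions 1 and 2 hold, and suppose $f$ has a unique minimizer $b^*$. Define*
$$T(\alpha)=\{\beta\supseteq\alpha:\ |\beta|=\max(|\alpha|,b^*)\}.$$

*(a) Suppose $\log N=o(J)$, and start the algorithm from NPC with DINA ideal responses. With probability tending to one, $\mathbf A^{(0)}=\mathbf A^0$, and $\alpha_i^{(t)}\in T(\alpha_i^0)$ for all $i$ and all $t\ge1$.*

*(b) If the almost sure limit of $S_1/J$ is positive, then $\widehat\alpha_i\in T(\alpha_i^0)$ for all but $o_p(N)$ subjects.*

Subjects with at least $b^*$ attributes are classified correctly, and all others are credited with attributes they lack. The errors fall on exactly the weakest subjects.

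Suppose $q$ is uniform on the nonempty subsets of $[K]$ and $\mathbb E[g^2]>0$. Then $\varphi(b)=(2^b-1)/(2^K-1)$, and $f(b+1)-f(b)$ has the sign of $b-x_K$, where
$$x_K=\frac{K-1}2-\frac12\log_2\frac{\mathbb E[(1-g)^2]}{\mathbb E[g^2]}.$$
If $x_K$ is not an integer, then $b^*=\max(0,\lceil x_K\rceil)$. With equal class proportions, the limiting agreement rate in part (a) is
$$\mathbb P\{\mathrm{Bin}(K,1/2)\ge b^*\}.$$
Since $b^*=K/2+O(1)$, this tends to $1/2$ as $K\to\infty$ through such values, although the NPC starting point is entirely correct.

## 4 Application to a Simulation Study

We evaluate the margins for the eight designs in Section 4 of Cui et al. (2025). The numbers are calculated from their design specifications, and no new simulation is involved.

Apart from two identity blocks, their item patterns are uniform over 7 patterns when $K=3$ and over 25 patterns when $K=5$. A given attribute occurs in $(1,2,1)$ or $(1,4,6)$ patterns of sizes $(1,2,3)$, respectively. In the DINA designs $g_j,s_j\sim\mathrm{Unif}[0,r]$, so $\mathbb E(1-2g)=1-r$ and $\mathbb E[g^2]=r^2/3$. For GDINA we average over the rows of their Tables 1 and 2. The limits are as follows.

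| Design | $K=3$: $7G_k/J$ | $K=3$: $7S_k/J$ | $K=5$: $25G_k/J$ | $K=5$: $25S_k/J$ |
|---|---|---|---|---|
| DINA, $r=0.2$ | 0.760 | 0.760 | 0.667 | 0.667 |
| DINA, $r=0.4$ | 0.440 | 0.440 | 0.067 | 0.067 |
| GDINA, small noise | 0.683 | 0.683 | 0.593 | 0.593 |
| GDINA, large noise | 0.213 | 0.263 | −0.133 | −0.333 |

By Theorem 1, the estimator is consistent in seven of the eight designs. Cui et al. observed an apparent failure to converge in the two high-noise designs with $K=5$. These two cases have different explanations.

In the DINA design the estimator is consistent, but the margin is small. At $J=500$, each $G_k$ and $S_k$ has mean about $2.5$ and standard deviation about $3.0$ over the random choice of items. A simulated test of that length can easily have a negative margin.

In the GDINA design the failure persists in the limit. We read the attributes of each item in increasing order. Removing attribute 1 from a full master then lowers every success probability in $\mathcal M_1$ by $0.1$. Hence $25W_1'/J\to0.1$ and $25(S_1+W_1')/J\to-0.233$. Theorem 2(b) applies under all three of their attribute distributions, since each gives every class positive probability.

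## 5 Discussion

For each attribute, GNPC balances the evidence from single-attribute items against the bias of the anchored multi-attribute items. The sign of the smallest balance decides consistency. The margins can be checked at the design stage from bounds on guessing and slipping. They can also be estimated with the modified GNPC method, under the conditions of Theorem 2 of Cui et al. (2025).

Three questions remain open. First, we have not described the critical window $|\gamma|=O(J^{-1/2})$. Second, when $G_k<0<G_k+W_k$, Corollary 1 rules out consistency for all class proportions but does not say which particular proportions are safe. Third, Theorem 1(b) uses a specific initialization, and the behavior from arbitrary starts below the threshold is not determined.

---

# Supplementary Material

Section A collects notation and proves Proposition 1. Sections B–E prove Theorems 1–4 in order.

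## A Preliminaries

Write $P_{i,j}=\theta_{j,\alpha_i^0}$, $\varepsilon_{i,j}=R_{i,j}-P_{i,j}$ and $v_{i,j}=P_{i,j}(1-P_{i,j})$. The vectors $R_i$, $\theta_\alpha$ and $c_\beta$ are indexed by items, and all arrays $c$ are admissible. Let $c^0$ be the admissible array whose free entries are $\theta_{j,\beta}$. Put
$$D(\mathbf A,c)=\sum_i\|\theta_{\alpha_i^0}-c_{\alpha_i}\|^2\ \ge\ \sum_iB(\alpha_i^0,\alpha_i).\tag{A.1}$$
Changing one subject's label changes each of $D(\mathbf A,c)$, $\ell(\mathbf A,c)$ and $\ell(\mathbf A)$ by at most $J$. For $x,y,y'\in[0,1]^J$,
$$\big|\|x-y\|^2-\|x-y'\|^2\big|\le2\sqrt J\,\|y-y'\|.\tag{A.2}$$

We use two bounds of Hoeffding (1963). If $X$ is a sum of $n$ independent centered variables, each confined to an interval of length $d$, then $\mathbb Ee^{tX}\le e^{nd^2t^2/8}$, and $\mathbb P(X\ge x)\le e^{-2x^2/(nd^2)}$ for $x\geq0$.

**Proof of Proposition 1.** We compare the contribution of each item to the two sides. If $\alpha\cap q_j=\beta\cap q_j$, both contributions are zero. An item in $\mathcal P_k$ contributes $1-2g_j$ to both sides if $k\in\beta\setminus\alpha$, and $1-2s_j$ to both if $k\in\alpha\setminus\beta$.

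Now let $|q_j|\ge2$ and $\alpha\cap q_j\ne\beta\cap q_j$. The contribution to the right side is
$$-|q_j\cap(\beta\setminus\alpha)|\,g_j^2-|q_j\cap(\alpha\setminus\beta)|\,s_j^2 .$$
There are three cases.

- If $\alpha\cap q_j=\emptyset$, the left contribution is at least $-g_j^2$, and $q_j$ meets $\beta\setminus\alpha$.
- If $q_j\subseteq\alpha$, it is at least $-s_j^2$, and $q_j$ meets $\alpha\setminus\beta$.
- If $j\in F(\alpha)$, it is nonnegative.

This proves the inequality. For the pairs $(\mathbf 0,e_k)$ and $(\mathbf 1,\mathbf 1-e_k)$, each $j\in\mathcal M_k$ contributes exactly $-g_j^2$ and $-s_j^2$, respectively, which gives the equalities. ∎

**Lemma 1.** *If $K$ is fixed and $N,J\to\infty$, then $\|\varepsilon\|_{\rm op}=o_p(\sqrt{NJ})$ and*
$$\zeta:=\frac1{NJ}\sup_{\mathbf A,c}\big|\ell(\mathbf A,c)-\|\varepsilon\|_F^2-D(\mathbf A,c)\big|=o_p(1).$$

**Proof.** The product $\varepsilon_{i,j}\varepsilon_{i',j}\varepsilon_{i',j'}\varepsilon_{i,j'}$ has mean zero unless $i=i'$ or $j=j'$. Hence
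$$\mathbb E\|\varepsilon\|_{\rm op}^4\le\mathbb E\operatorname{tr}\{(\varepsilon\varepsilon^\top)^2\}\le NJ^2+N^2J=o(N^2J^2).$$
The expression inside the absolute value is $2\langle\varepsilon,M\rangle$, where $M_{i,j}=P_{i,j}-c_{j,\alpha_i}$. This matrix has rank at most $2^{K+1}$ and entries in $[-1,1]$. Thus $|\langle\varepsilon,M\rangle|\le\|\varepsilon\|_{\rm op}\sqrt{2^{K+1}NJ}$. ∎

## B Proof of Theorem 1

Step 1 separates the effect of the anchors from overfitting. Step 2 bounds both for a fixed assignment. Step 3 sums over assignments at each Hamming distance, a standard device in clustering (see Zhang and Zhou, 2016). Step 4 treats the algorithm.

**Step 1.** Let $b_{i,j}(\beta)=P_{i,j}-\eta_{j,\beta}$ for $j\notin F(\beta)$, and $b_{i,j}(\beta)=0$ otherwise. Put
$$Y_i(\beta)=B(\alpha_i^0,\beta)+2\sum_jb_{i,j}(\beta)\varepsilon_{i,j}.$$
Then $\ell(\mathbf A^0)\le\ell(\mathbf A^0,c^0)=\|\varepsilon\|_F^2+\sum_iY_i(\alpha_i^0)$.

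Fix $\mathbf A$, and split each cell $C_{j,z}(\mathbf A)$ into groups according to $\alpha_i^0\cap q_j$. There are at most $JL$ pairs $(j,S)$ of an item and a nonempty group. Since $P_{i,j}$ is constant on $S$, every real $y$ satisfies
$$\sum_{i\in S}(R_{i,j}-y)^2\ge\sum_{i\in S}\varepsilon_{i,j}^2-Z_{j,S}^2,\qquad Z_{j,S}=|S|^{-1/2}\sum_{i\in S}\varepsilon_{i,j}.$$
It follows that
$$\ell(\mathbf A)-\ell(\mathbf A^0)\ge X-U,\tag{B.1}$$
where $X=\sum_i\{Y_i(\alpha_i)-Y_i(\alpha_i^0)\}$ and $U=\sum_{(j,S)}Z_{j,S}^2$.

**Step 2.** Suppose $h=h(\mathbf A)\ge h_0$. Proposition 1 gives $\mathbb EX\ge\gamma Jh$. Also $|b_{i,j}(\alpha_i)-b_{i,j}(\alpha_i^0)|\le1$. Thus $X-\mathbb EX$ is a sum of at most $hJ$ independent centered variables with ranges of length at most 2, and
$$\mathbb P(X\le3\gamma Jh/4)\le e^{-\gamma^2Jh/32}.$$

The $Z_{j,S}$ are independent and satisfy $\mathbb Ee^{tZ_{j,S}}\le e^{t^2/8}$. With an independent standard normal variable $Z$,
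$$\mathbb Ee^{Z_{j,S}^2}=\mathbb Ee^{\sqrt2ZZ_{j,S}}\le\mathbb Ee^{Z^2/4}=\sqrt2 .$$
Since $h\ge3L/\gamma$ and $\gamma\le1$,
$$\mathbb P(U\ge\gamma Jh/4)\le2^{JL/2}e^{-\gamma Jh/4}\le e^{-\gamma Jh/8}\le e^{-\gamma^2Jh/32}.$$

**Step 3.** Put $x=e^{-\gamma^2J/64}$. We may assume $x\le1/2$, since otherwise the theorem is vacuous. For $h\ge h_0$, the number of assignments at distance $h$ is at most $(eNK/h)^h\le x^{-h}$. By (B.1) and Step 2, outside an event of probability at most $\sum_{h\ge1}2x^{2h}x^{-h}\le4x$,
$$\ell(\mathbf A)-\ell(\mathbf A^0)>\tfrac12\gamma J\,h(\mathbf A)\quad\text{whenever }h(\mathbf A)\ge h_0.\tag{B.2}$$
Part (a) follows because $\ell(\widehat{\mathbf A})\le\ell(\mathbf A^0)$.

**Step 4.** Both $\sum_{\mathcal P_k}(1-2g_j)$ and $\sum_{\mathcal P_k}(1-2s_j)$ are at least $\gamma J$. Each majority vote is therefore wrong with probability at most $e^{-\gamma^2J/2}\le x^2$. By Markov's inequality, $h(\mathbf A^{(0)})\le KNx\le h_0/2$ with probability at least $1-x$. On this event, (1) gives
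$$\ell(\mathbf A^{(t)})-\ell(\mathbf A^0)\le Jh_0/2\quad\text{for all }t.$$
Together with (B.2) and $\gamma\le1$, this implies $h(\mathbf A^{(t)})\le h_0/\gamma$. ∎

## C Proof of Theorem 2

Complementing all responses, profiles and ideal responses preserves the method and exchanges guessing with slipping. It therefore suffices to treat $G_k$. Note that $\rho\le1$, because $G_k\ge-J$.

Let $\widehat c$ be optimal for $\widehat{\mathbf A}$, and put $D_*=\min_{\mathbf A,c}D(\mathbf A,c)$. By the definition of $\zeta$ in Lemma 1,
$$D(\widehat{\mathbf A},\widehat c)\le D_*+2\zeta NJ.\tag{C.1}$$

**Step 1: part (a).** Let $\beta^*$ minimize $B(\mathbf 0,\cdot)$. Proposition 1 gives $B(\mathbf 0,\mathbf 0)\ge B(\mathbf 0,\beta^*)+\rho J$. Assigning everyone to $\beta^*$, with free entries $g_j$, shows that
$$D_*\le N\{\pi_{\mathbf 0}B(\mathbf 0,\beta^*)+(1-\pi_{\mathbf 0})J\}.$$
If $\widehat{\mathbf A}$ correctly classifies $yN$ members of class $\mathbf 0$, then (A.1) gives
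$$D(\widehat{\mathbf A},\widehat c)\ge N\{\pi_{\mathbf 0}B(\mathbf 0,\beta^*)+y\rho J\}.$$
Hence $y\le(1-\pi_{\mathbf 0}+2\zeta)/\rho$. The agreement rate is at most $y+1-\pi_{\mathbf 0}$, which proves (a).

**Step 2: the estimator in part (b).** Put $D_0=D(\mathbf A^0,c^0)$. For every $c$,
$$D(\mathbf A^0,c)=D_0+N\sum_\alpha\pi_\alpha\|c_\alpha-c^0_\alpha\|^2.\tag{C.2}$$
Obtain $\mathbf A'$ from $\mathbf A^0$ by relabeling class $\mathbf 0$ as $e_k$. Since
$$\|\theta_{\mathbf 0}-c^0_{e_k}\|^2-B(\mathbf 0,\mathbf 0)=G_k+W_k\le-\rho J,\tag{C.3}$$
we have $D_*\le D(\mathbf A',c^0)\le D_0-p\rho NJ$.

Let $a$ be the smallest within-class agreement rate of $\widehat{\mathbf A}$. In each class $\alpha$, a fraction at least $a$ contributes $\|\theta_\alpha-\widehat c_\alpha\|^2$ to $D(\widehat{\mathbf A},\widehat c)$. Every member contributes at least $\min_\beta\|\theta_\alpha-\widehat c_\beta\|^2$. Thus
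$$D(\widehat{\mathbf A},\widehat c)\ge aD(\mathbf A^0,\widehat c)+(1-a)\min_{\mathbf A}D(\mathbf A,\widehat c)\ge aD_0+(1-a)D_*.$$
By (C.1), $a\le2\zeta/(p\rho)=o_p(1)$.

**Step 3: the algorithm in part (b).** Put $\xi=p\rho^2/64$ and work on the event $\zeta\le\xi$. By (C.2),
$$m(\mathbf A)\le\xi N\quad\Longrightarrow\quad\ell(\mathbf A)\ge\|\varepsilon\|_F^2+D_0-2\xi NJ.\tag{C.4}$$

Suppose $m(\mathbf A^{(t)})\le\xi N$, and write $c=c^{(t)}$. Since $\ell(\mathbf A^{(t)},c)\le\ell(\mathbf A^{(t)},c^0)$,
$$D(\mathbf A^0,c)\le D(\mathbf A^{(t)},c)+\xi NJ\le D(\mathbf A^{(t)},c^0)+3\xi NJ\le D_0+4\xi NJ.$$
Now (C.2) yields $\|c_{e_k}-c^0_{e_k}\|\le\sqrt{4\xi J/p}=\rho\sqrt J/4$. By (A.2) and (C.3),
$$D(\mathbf A',c)\le D(\mathbf A^0,c)-p\rho NJ/2 .$$
For every $t'>t$, (1) therefore gives
$$\ell(\mathbf A^{(t')})\le\ell(\mathbf A',c)\le\|\varepsilon\|_F^2+D_0+(5\xi-p\rho/2)NJ.$$
Since $7\xi<p\rho/2$, (C.4) forces $m(\mathbf A^{(t')})>\xi N$. The event $\zeta\le\xi$ does not depend on the initialization, and its probability tends to one. ∎

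## D Proofs of Theorem 3 and Example 1

For fixed $\mathbf A$, put $\Lambda(\mathbf A)=\mathbb E\,\ell(\mathbf A)$. The expectation is taken after minimizing over $c$, so it accounts for overfitting.

**Lemma 2.** *Let $\mu>0$. With probability at least $1-\psi(\mu)$, every $\mathbf A$ satisfies*
$$\big|\ell(\mathbf A)-\ell(\mathbf A^0)-\Lambda(\mathbf A)+\Lambda(\mathbf A^0)\big|\le\tfrac12\mu J\,m(\mathbf A).$$

**Proof.** Let $\tau=2^{-K-4}\mu$ and $\mathcal J_q=\{j:q_j=q\}$. Consider the event that, for all $q,i,i'$ (including $i=i'$), the sum $\sum_{j\in\mathcal J_q}R_{i,j}R_{i',j}$ is within $\tau J$ of its mean. Its complement has probability at most $2^{K+1}N^2e^{-2\tau^2J}\le\psi(\mu)$.

Items in $\mathcal J_q$ share the same cells. Inserting subject $i$ into a cell with current members $S\ne\emptyset$ raises the loss on these items by
$$\frac{|S|}{|S|+1}\sum_{j\in\mathcal J_q}(R_{i,j}-\bar R_{S,j})^2,$$
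where $\bar R_{S,j}$ is the mean response over $S$. This is the usual update formula for a sum of squares (Hartigan, 1975). The increase is a linear combination of the sums above, with coefficients of total absolute value at most 4. On our event it is within $4\tau J$ of its mean, simultaneously for all $S$.

The same bound holds for an empty cell, where the increase is zero. It also holds for an anchored position, where the increase is $\sum_{\mathcal J_q}R_{i,j}^2$ or $\sum_{\mathcal J_q}(1-R_{i,j}^2)$.

Relabeling one subject involves one removal and one insertion for each of at most $2^K$ patterns. It thus changes $\ell-\Lambda$ by at most $2^{K+3}\tau J=\mu J/2$. Relabeling the $m(\mathbf A)$ subjects one at a time proves the lemma. ∎

**Step 1: the expected loss.** A nonempty cell $C$ of item $j$ has expected loss
$$\sum_{i\in C}(P_{i,j}-\bar P_{C,j})^2+\sum_{i\in C}v_{i,j}-\bar v_{C,j},$$
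where bars denote means over $C$. Summing over anchored entries and nonempty cells,
$$\Lambda(\mathbf A)=\sum_{i,j}v_{i,j}+\sum_iB(\alpha_i^0,\alpha_i)+\sum_{(j,C)}\sum_{i\in C}(P_{i,j}-\bar P_{C,j})^2-\sum_{(j,C)}\bar v_{C,j}.\tag{D.1}$$
The third term is nonnegative and vanishes at $\mathbf A^0$.

Let $C=C_{j,z}(\mathbf A)$ be nonempty and let $C^0=C_{j,z}(\mathbf A^0)$. All members of $C^0$ have the same variance, so
$$\bar v_{C,j}\le\bar v_{C^0,j}+\frac1{|C|}\sum_{i\in C\setminus C^0}v_{i,j},$$
with the convention $\bar v_{\emptyset,j}=0$. Let $n_\beta(\mathbf A)$ be the number of subjects labeled $\beta$. Then $|C|\ge n_{\alpha_i}(\mathbf A)$ for $i\in C$, and hence
$$\Lambda(\mathbf A)-\Lambda(\mathbf A^0)\ge\sum_{i:\alpha_i\ne\alpha_i^0}\left\{\Gamma(\alpha_i^0,\alpha_i)-\frac{V(\alpha_i^0,\alpha_i)}{n_{\alpha_i}(\mathbf A)}\right\}.\tag{D.2}$$

**Step 2: part (a).** Write $m=m(\mathbf A)$. The right side of (D.2) is at least $\gamma'Jm$.

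For the other bound, suppose class $\beta$ has true size $n$, gains $x\ge1$ subjects and loses $y\le n$. Then
$$(x+y)(n-y+x)=xn+x^2+y(n-y)\ge x(n+1).$$
Therefore $x/n_\beta(\mathbf A)\le(x+y)/(n_{\min}+1)$. Summing over the classes that gain subjects,
$$\sum_{i:\alpha_i\ne\alpha_i^0}\frac1{n_{\alpha_i}(\mathbf A)}\le\frac{2m}{n_{\min}+1}.$$
If $\gamma>0$, Proposition 1 and $V\le J/4$ show that the right side of (D.2) is at least $\{\gamma-1/(2n_{\min}+2)\}Jm$.

Thus $\Lambda(\mathbf A)-\Lambda(\mathbf A^0)\ge\mu Jm$ whenever $\mu>0$. On the event of Lemma 2, $\mathbf A^0$ is the unique minimizer of $\ell$.

**Step 3: part (b).** Let $(\alpha,\beta)$ attain $\gamma'$. Give all $N\ge2$ subjects the true profile $\alpha$, and let $\mathbf A$ relabel one of them as $\beta$. The third term of (D.1) remains zero, and no cell becomes empty. A new singleton cell appears for exactly the items in the sum defining $V(\alpha,\beta)$. Hence $\Lambda(\mathbf A)-\Lambda(\mathbf A^0)=\gamma'J$. Lemma 2 with $\mu=|\gamma'|$ gives $\ell(\mathbf A)<\ell(\mathbf A^0)$ with probability at least $1-\psi(|\gamma'|)$. ∎

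**Proof of Example 1.** Here $G_k=S_k=|\mathcal P_k|(1-2g)-|\mathcal M_k|g^2$, and every variance equals $g(1-g)$. A multi-attribute item with $\alpha\cap q_j\ne\beta\cap q_j$ contributes at least $-g^2-g(1-g)=-g$ to $\Gamma-V$. As in Proposition 1,
$$\Gamma(\alpha,\beta)-V(\alpha,\beta)\ge\sum_{k\in\alpha\triangle\beta}\{|\mathcal P_k|(1-2g)-|\mathcal M_k|g\},$$
with equality at $(\mathbf 0,e_k)$. This identifies the signs of $\gamma$ and $\gamma'$, and Theorems 1–3 give the three regimes.

It remains to treat samples in which every class is occupied. The last sum in (D.1) is $g(1-g)$ times the number of nonempty cells, which is then largest at $\mathbf A^0$. For $\gamma>0$ we obtain $\Lambda(\mathbf A)-\Lambda(\mathbf A^0)\ge\gamma Jm(\mathbf A)$, and Lemma 2 gives exact recovery. ∎

## E Proof of Theorem 4

We condition on the items. By the strong law of large numbers, the finitely many item averages below converge almost surely. Write $\kappa=1-g-s>0$, $a=|\alpha|$, $b=|\beta|$ and $u=|\alpha\cap\beta|$.

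Exchangeability gives $\varphi(b)=\sum_{r\ge1}w_r\binom br$ with $w_r\ge0$ and $w_1>0$. Hence $\varphi$ is strictly increasing and convex on the integers. It follows that $f$ is convex, and its unique minimizer over $b\ge a$ is $\max(a,b^*)$.

**Step 1: nearest ideal responses.** Under DINA,
$$\theta_{j,\alpha}-c^0_{j,\beta}=(1-g_j-s_j)\mathbb 1\{q_j\subseteq\alpha\}-(1-g_j)\mathbb 1\{q_j\subseteq\beta\}+g_j\mathbb 1\{q_j\cap\beta=\emptyset\}.$$
Squaring and averaging, $J^{-1}\|\theta_\alpha-c^0_\beta\|^2$ converges to $\mathbb E[\kappa^2]\varphi(a)+\Psi$, where
$$\Psi=f(b)-2\mathbb E[\kappa(1-g)]\varphi(u)+2\mathbb E[\kappa g]\varphi(a-u).$$
For fixed $b$, this is strictly decreasing in $u$. A minimizer therefore has $u=\min(a,b)$. For $u=b\le a$,
$$\Psi=-\mathbb E[(1-g)(1-g-2s)]\varphi(b)+\mathbb E[g^2]\varphi(K-b)+2\mathbb E[\kappa g]\varphi(a-b),$$
which is strictly decreasing in $b$. For $u=a\le b$, $\Psi$ equals $f(b)$ plus a constant.

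The minimizers are thus exactly the members of $T(\alpha)$. Since $K$ is fixed, all other profiles exceed the minimum by a positive constant.

**Step 2: the starting point.** Consider a subject of class $\alpha$ and a profile $\beta\ne\alpha$. The expected NPC distance to $\beta$, minus that to $\alpha$, is a sum of positive terms $1-2g_j$ or $1-2s_j$ over the items whose DINA ideal responses differ. These items include some $\mathcal P_k$, so the sum is at least a positive constant times $J$. Hoeffding's inequality and $\log N=o(J)$ give $\mathbf A^{(0)}=\mathbf A^0$ with probability tending to one. They also give
$$\max_{i,\beta}\Big|\|R_i-c^0_\beta\|^2-\sum_jv_{i,j}-\|\theta_{\alpha_i^0}-c^0_\beta\|^2\Big|=o_p(J).\tag{E.1}$$

**Step 3: all iterates.** Call $c$ *good* if the following holds for each pattern $q$ and each $\emptyset\ne z\subsetneq q$. The entries $c_{j,z}$, $j\in\mathcal J_q$, are mean responses over one set $S$ of at least $pN$ subjects, none of whom has $\alpha_i^0\supseteq q$. If $\mathbf A^{(0)}=\mathbf A^0$, then $c^{(0)}$ is good.

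For such a set, $P_{i,j}=g_j$ for all $i\in S$ and $j\in\mathcal J_q$. Hence $\sum_{\mathcal J_q}(\bar R_{S,j}-g_j)^2\le\|\varepsilon\|_{\rm op}^2/|S|$. By Lemma 1, uniformly over good arrays,
$$\max_\beta\|c_\beta-c^0_\beta\|^2\le\frac{2^K\|\varepsilon\|_{\rm op}^2}{pN}=o_p(J).$$
Combine this with (A.2), (E.1) and Step 1. On a single event of probability tending to one, every good array sends every subject $i$ into $T(\alpha_i^0)$.

On this event, suppose $c^{(t)}$ is good and consider a nonempty cell of $\mathbf A^{(t+1)}$. It contains a subject labeled $\beta$ for some $\beta$ with $|\beta|\ge b^*$. Since $T(\beta)=\{\beta\}$, the cell contains the whole true class $\beta$, and so has at least $pN$ members. Each member satisfies
$$\alpha_i^0\cap q\subseteq\alpha_i^{(t+1)}\cap q\ne q.$$
Empty cells keep their previous values. Thus $c^{(t+1)}$ is good, and induction proves part (a).

**Step 4: the global minimizer.** The limit of $J^{-1}B(\alpha,\beta)$ is
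$$f(b)-\mathbb E[(1-g)^2-s^2]\,\varphi(u)+\mathbb E[(1-s)^2-g^2]\,\varphi(a-u).$$
Both expectations are positive, so a minimizer again has $u=\min(a,b)$. All $S_k/J$ have the same positive limit, and Proposition 1 excludes $\beta\subsetneq\alpha$. For $\beta\supseteq\alpha$, the limit is $f(b)$ plus a constant. The minimizers are again exactly $T(\alpha)$. Denote the minimum by $M(\alpha)$, and let $\Delta>0$ be the smallest gap to a profile outside $T(\alpha)$.

If $\beta\supseteq\alpha$ and $j\in F(\beta)$, then $\theta_{j,\alpha}=g_j=c^0_{j,\beta}$. Any assignment with $\alpha_i\in T(\alpha_i^0)$ for all $i$, paired with $c^0$, therefore gives equality in (A.1). Hence
$$D_*\le J\sum_iM(\alpha_i^0)+o(NJ).$$
On the other hand, (A.1) gives
$$D(\widehat{\mathbf A},\widehat c)\ge J\sum_iM(\alpha_i^0)+\Delta J\,\#\{i:\widehat\alpha_i\notin T(\alpha_i^0)\}-o(NJ).$$
Inequality (C.1) and Lemma 1 show that this count is $o_p(N)$, which proves part (b). ∎
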